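# Nearly tight smoothed lower bounds for bound constrained derivative-free optimization with continuous and finely discretized variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many function values are needed to find an $\varepsilon$-stationary point over a box, when each of the $n$ variables is continuous or restricted to a fine mesh. If the objective has an $L$-Lipschitz gradient and initial gap $\Delta$, then $O(n\kappa)$ values suffice, where $\kappa=L\Delta/\varepsilon^2$. We prove that, once $n\ge C\log^6\kappa$, randomly perturbing the objective saves at most logarithmic factors. The perturbation may have any distribution that does not depend on the objective, and it may be revealed to the algorithm. Its gradient must be Lipschitz with constant at most $L/(C\log\kappa)$. Its linear part may be arbitrarily large, provided that the box is correspondingly large. Under these assumptions every randomized algorithm needs $\Omega(n\kappa/\log^6(n\kappa))$ function values. If derivatives of all orders are available, it still needs $\Omega(\kappa/\log^2\kappa)$ queries.

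**Keywords** Derivative-free optimization · Bound constrained optimization · Mixed-integer programming · Smoothed analysis · Evaluation complexity

## 1 Introduction

We are concerned with the problem

$$
\begin{aligned}
&\min\ F(x)=f(x)+p(x)\\
&l\le x\le u,\\
&x_i\in h\mathbb Z,\quad i\in I_z,
\end{aligned}\tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ is a black-box function, $p$ is a perturbation, $h>0$ is a mesh size and $I_z\subseteq\{1,\dots,n\}$ may be empty. We write $X=\{x:l\le x\le u\}$ and suppose that $l,u\in(h\mathbb Z)^n$ and $l<0<u$.

Up to a scaling, (1) is the problem of Liuzzi, Lucidi and Rinaldi [10]. Their linesearch methods converge to stationary points, and they test them on smooth functions in which some variables have been discretized. For continuous variables, the worst-case cost of such methods is now known to be $O(n^2\varepsilon^{-2})$ evaluations [2, 16], and $O(n\varepsilon^{-2})$ is achievable [12]. The factor $\varepsilon^{-2}$ is necessary in dimension polynomial in $1/\varepsilon$ [4]. Lower bounds in fixed dimension are given in [3, 8, 15], and recent lower bounds for function-value oracles in [9, 18].

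The evaluation counts reported in [10] are small, and one may suspect that the hard instances are fragile. Smoothed analysis [14] tests this suspicion: an adversary chooses $f$, and then $p$ is drawn at random. There is evidence in its favor.

- Perturbation makes local search for Max-Cut quasi-polynomial in general [7] and polynomial on complete graphs [1].
- It yields logarithmic dependence on $1/\varepsilon$ for classes of convex problems [5].
- In fixed dimension, a random linear term does the same for nonconvex functions (Proposition 15).

The closest negative results concern particular executions of one combinatorial heuristic [11] and the solution of linear systems [6]. The instance of [4] keeps the gradient away from zero only by a margin of order $\varepsilon$. Its analysis therefore does not cover perturbations whose slope along its hidden directions is much larger than $\varepsilon$.

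We show that, for functions with Lipschitz gradient, the suspicion is false. In dimension polylogarithmic in $1/\varepsilon$, and in every higher dimension, the smoothed complexity of stationarity equals the worst-case complexity up to logarithmic factors. This holds for all algorithms and all perturbations of moderate curvature, on sufficiently large boxes and fine meshes (Theorem 11 and Corollary 14). The new point is the robustness to $p$; the rates themselves are the familiar ones.

The proof combines two constructions. The first is a smooth binary counter with $J$ levels and about $2^J$ stages. The second represents each variable of the counter by an average of random sinusoids. A perturbation can move the point at which the sinusoids are evaluated, but it cannot align them.

Several tools are borrowed. Recursive counters with geometric weights are common in lower bounds for local search, see [11]. Revealing one hidden object at a time is the method of [4, 17]. The sinusoidal maps are Fourier features, as in [13]. We also use the standard leave-one-out and Gaussian conditioning arguments.

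Section 2 sets up the model. Section 3 contains the construction and the lower bound. Section 4 examines its sharpness, and Sect. 5 concludes.

## 2 Definitions and notations

Norms are Euclidean, and $P_X$ is the projection onto $X$. We fix $L,\Delta,\varepsilon>0$ and assume throughout that

$$
h\le \frac{\varepsilon}{8L\sqrt n}.\tag{2}
$$

We put $\kappa=L\Delta/\varepsilon^2$.

**Definition 1** ($\varepsilon$-stationary point) A point $x\in X$ is $\varepsilon$-stationary if

$$
\chi(x):=L\,\|x-P_X(x-\nabla F(x)/L)\|\le\varepsilon .
$$

Equivalently, $\chi(x)$ is the norm of the vector with entries $\chi_i(x)=\min\{|\partial_iF(x)|,L\delta_i\}$. Here $\delta_i=x_i-l_i$ if $\partial_iF(x)\ge0$, and $\delta_i=u_i-x_i$ otherwise.

A stationary point in the sense of [10] is a feasible point with $\chi_i=0$ for $i\notin I_z$ that no feasible move $\pm he_i$, $i\in I_z$, improves. The next proposition shows that such points satisfy Definition 1. Our lower bounds therefore apply to them, and so to the strong stationary points and local minima of [10]. They also apply to points at which a coordinate search with small steps fails.

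**Proposition 2** *Let $\nabla F$ be $2L$-Lipschitz and $x\in X$. Suppose that, for each $i$, either $\chi_i(x)=0$, or there is $\alpha\in(0,h]$ such that $F(x\pm\alpha e_i)\ge F(x)-L\alpha^2$ for those signs that give a point of $X$. Then $x$ is $\varepsilon$-stationary.*

*Proof* Consider an index of the second kind with, say, $\partial_iF(x)>0$. If $x-\alpha e_i\notin X$, then $\chi_i(x)\le Lh$. Otherwise $-L\alpha^2\le-\alpha\,\partial_iF(x)+L\alpha^2$, so $\chi_i(x)\le2Lh$. Now use (2). □

**Definition 3** (Objectives and perturbations) The class $\mathcal F(L,\Delta)$ consists of the $C^\infty$ functions $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. The class $\mathcal P(\sigma,\tau)$ consists of the $C^1$ functions $p$ with $\tau$-Lipschitz gradient and $\|\nabla p(0)\|\le\sigma$.

**Definition 4** (Algorithms) An algorithm knows $p$ and all the parameters. It chooses query points in $\mathbb R^n$, and finally an output, as measurable functions of a random seed and of the previous answers. A *value algorithm* receives the exact value of $f$ at each query. A *derivative algorithm* also receives all derivatives of $f$ there.

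Queries may violate the bounds and the mesh constraints, which only strengthens the lower bounds.

We shall use standard tail bounds for a standard normal variable $Z$ and a chi-square variable $Y_m$ with $m$ degrees of freedom:

$$
\begin{aligned}
&\Pr(Z\ge\sqrt z)\le e^{-z/2}, &&\Pr(Y_2\ge z)=e^{-z/2},\\
&\Pr(Y_m\ge z)\le2^{m/2}e^{-z/4}, &&\Pr(Y_m\le m/2)\le e^{-m/16}.
\end{aligned}\tag{3}
$$

## 3 Functions that remain hard after perturbation

We first build the counter as a function of exponentially many variables. We then embed it in $\mathbb R^n$ and show that, after any given perturbation, all approximate stationary points lie at its last stage. Finally we show that no algorithm reaches that stage quickly.

### 3.1 A smooth binary counter

Fix a nondecreasing $C^\infty$ function $G$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$
G_i(a)=G(a-i)\quad(i=1,2,3),\qquad R(a)=\tfrac12+\tfrac1\pi\arctan a .
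$$

Then $0<R<1$ and $R'>0$ everywhere, and $R'\ge1/60$ on $[-4,4]$.

Let $J\ge1$. A *node* is a binary word $w$ of length less than $J$, and its *height* is $J-|w|$. Words of length $J$ are *leaves* and have height $0$. Each node $w$ carries two real variables $a_w$ and $b_w$. Set $E_j=3j2^j$.

> **The counter $\Psi$**
>
> For a leaf $w$, set $\Psi_w=0$ and $\Gamma_w=1$. For a node $w$ of height $j$, set
>
> $$\Gamma_w=G_1(b_w),\qquad U_w=\Psi_{w0}+2^j\Gamma_{w0}R(a_w),\qquad V_w=\Psi_{w1}+2^j\Gamma_{w1}R(b_w),$$
>
> $$\Psi_w=(1-G_2(a_w))U_w+G_2(a_w)(E_{j-1}+2^j)+G_3(a_w)V_w+2^jG_1(a_w)R(a_w).$$
>
> Finally, let $\Psi=\Psi_\emptyset$.

The objective will contain $-\Psi$. The flag $\Gamma_w$ signals that the subtree at $w$ has finished. When the left subtree finishes, it pushes $a_w$ upward. This switches the left subtree off and the right subtree on. When the right subtree finishes, it pushes $b_w$ upward and raises the flag of $w$.

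Order the variables of the subtree at $w$ recursively: first those of $w0$, then $a_w$, then those of $w1$, then $b_w$. Denote all the variables, in this order, by $s_1,\dots,s_N$. Thus $N=2^{J+1}-2$ and $s_N=b_\emptyset$. Let $j(t)$ be the height of the node that carries $s_t$.

A *path* is the set of the $2J$ indices carried by the nodes between the root and a leaf. For $s\in\mathbb R^N$, let $P(s)$ be the path that goes from $w$ to $w0$ if $a_w<3$, and to $w1$ otherwise.

**Lemma 5** *There is an absolute constant $K\ge1$ such that, for all $s\in\mathbb R^N$:*

(i) $0\le\Psi(s)\le E_J$;

(ii) $0\le\partial_t\Psi(s)\le KJ2^{j(t)}$ *and* $|\partial_t\partial_{t'}\Psi(s)|\le KJ2^{\min\{j(t),j(t')\}}$;

(iii) *if $t\notin P(s)$, then $\partial_t\Psi(s)=0$ and $\partial_t\partial_{t'}\Psi(s)=0$ for all $t'$;*

(iv) *if $t\ge2$, $s_{t-1}<1$ and $s_t<1$, then $\partial_t\Psi(s)=0$.*

*Proof* By induction on the height, $0\le U_w,V_w\le E_{j-1}+2^j$, and hence $0\le\Psi_w\le2E_{j-1}+3\cdot2^j=E_j$. This gives (i).

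Define weights by

$$
\omega_\emptyset=1,\qquad \omega_{w0}=\omega_w(1-G_2(a_w)),\qquad \omega_{w1}=\omega_wG_3(a_w).
$$

Put $R_\emptyset=0$, $R_{w0}=R(a_w)$ and $R_{w1}=R(b_w)$. For a node $w$ of height $j$, the chain rule gives

$$
\begin{aligned}
\frac{\partial\Psi}{\partial a_w}=\omega_w\big[\,&2^j(1-G_2(a_w))\Gamma_{w0}R'(a_w)+G_2'(a_w)(E_{j-1}+2^j-U_w)\\
&+G_3'(a_w)V_w+2^j(G_1R)'(a_w)\big],
\end{aligned}\tag{4}
$$

$$
\frac{\partial\Psi}{\partial b_w}=\omega_w\big[\,2^jG_3(a_w)\Gamma_{w1}R'(b_w)+2^{j+1}G_1'(b_w)R_w\big].\tag{5}
$$

Every term is nonnegative and is $O(E_j)$. Differentiate once more with respect to a variable of height at least $j$. The quantities $\Psi_{w0},\Psi_{w1},\Gamma_{w0},\Gamma_{w1}$ do not depend on this variable, and at most one factor of $\omega_w$ does. The result is again $O(E_j)$, which proves (ii).

If $w$ is off the path $P(s)$, then $\omega_w$ has a factor $G_3(a_v)$ with $a_v<3$, or a factor $1-G_2(a_v)$ with $a_v\ge3$. This factor vanishes together with its derivative, which proves (iii).

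For (iv), note that when $s_t<1$ only the first term in the bracket of (4) or (5) can be nonzero. There are three cases.

- If $j\ge2$, the predecessor of $a_w$ is $b_{w0}$ and that of $b_w$ is $b_{w1}$. The flag in the first term is then zero.
- If $j=1$ and $s_t=b_w$, the predecessor is $a_w$, and $G_3(a_w)=0$.
- If $j=1$ and $s_t=a_w$ with $t\ge2$, then $w=v10\cdots0$ for some node $v$. The predecessor is $a_v$, and $\omega_w$ has the factor $G_3(a_v)=0$. □

The next proposition says that the counter has finished whenever each variable on the active path responds to the force applied to it.

**Proposition 6** *Suppose that $s\in\mathbb R^N$ satisfies*

$$
s_t\ \ge\ -2+400\cdot2^{-j(t)}\,\partial_t\Psi(s)\qquad\text{for all }t\in P(s).\tag{6}
$$

*Then $s_N>4$.*

*Proof* By (6) and Lemma 5(ii), every variable on $P(s)$ is at least $-2$. Since $400/60>6$, we also have

$$
t\in P(s),\quad \partial_t\Psi(s)\ge2^{j(t)}/60\quad\Longrightarrow\quad s_t>4.\tag{7}
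$$

We prove by induction on the height that $\omega_w=1$ implies $\Gamma_w=1$, and also $b_w>4$ when $w$ is a node. This is trivial for leaves. Let $w$ be a node of height $j$ with $\omega_w=1$. As shown above, weights vanish off the path, so $w$ lies on $P(s)$.

If $a_w\le2$, then $\omega_{w0}=1$, so $\Gamma_{w0}=1$ and the first term in (4) is at least $2^j/60$. If $2<a_w\le4$, the last term in (4) is at least $2^j/60$. Both cases contradict (7).

Hence $a_w>4$, so $\omega_{w1}=1$ and $\Gamma_{w1}=1$. If $b_w\le4$, the first term in (5) is at least $2^j/60$, which again contradicts (7). Thus $b_w>4$ and $\Gamma_w=1$. The proposition is the case $w=\emptyset$. □

### 3.2 An embedding that is insensitive to perturbations

Let $n\ge2J$ and define

$$
\begin{aligned}
&\beta=6400,\qquad \varepsilon_0=\tfrac1{640},\qquad L_0=49K\beta J,\\
&k=\Big\lfloor\frac n{2J}\Big\rfloor,\qquad D=\sqrt{2\ln(4kN)},\qquad \zeta=\frac{k}{(2K\beta JD)^2}.
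\end{aligned}
$$

Note that $\zeta\le k$. Until Theorem 11 we assume that

$$
\zeta\ge C_1J^2\tag{8}
$$

for a sufficiently large absolute constant $C_1$.

Choose $2J$ disjoint blocks of $k$ coordinates of $\mathbb R^n$. For each height, one block is shared by all the variables $a_w$ of that height, and another by all the variables $b_w$. Let $I_t$ be the block of $s_t$. The indices of a path have pairwise disjoint blocks.

> **The random function $f$**
>
> Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^{2k}$. With $\nu_t=(\zeta\beta2^{-j(t)})^{1/2}$, set
>
> $$\phi_t(x)=k^{-1/2}\big(\cos\nu_tx_i,\ \sin\nu_tx_i\big)_{i\in I_t},\qquad s_t(x)=\zeta^{-1/2}\,g_t^T\phi_t(x),$$
>
> $$f(x)=\|x\|^2-\Psi(s_1(x),\dots,s_N(x)).$$

Each $\phi_t(x)$ is a unit vector. At any point $y$ that is independent of $g_t$,

$$
s_t(y)\sim\zeta^{-1/2}Z,\qquad \|\nabla s_t(y)\|^2\sim\beta2^{-j(t)}\,Y_k/k.\tag{9}
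$$

Call $g_t$ *regular* if $\|g_t\|^2\le4k$ and each of its $k$ pairs of entries has norm at most $D$. Let $\mathcal E$ be the event that all the $g_t$ are regular. By (3) and (8),

$$
\Pr(\mathcal E)\ge1-N2^ke^{-k}-kNe^{-D^2/2}\ge\tfrac12 .
$$

For regular $g_t$, differentiation gives $\|\nabla s_t\|\le2\nu_t/\sqrt\zeta$. The Hessian of $s_t$ is diagonal, with entries at most $\nu_t^2D/\sqrt{\zeta k}$ in absolute value. Thus, everywhere,

$$
\|\nabla s_t\|\le160\cdot2^{-j(t)/2},\qquad \|\nabla^2s_t\|\le\frac{2^{-j(t)}}{2KJ}.\tag{10}
$$

Call $\lambda\in\mathbb R^N$ *admissible for a path* if it is supported on that path and $0\le\lambda_t\le KJ2^{j(t)}$ for all $t$. By Lemma 5, $\nabla\Psi(s)$ is admissible for $P(s)$. Because the blocks of a path are disjoint, (10) gives

$$
\Big\|\sum_t\lambda_t\nabla^2s_t\Big\|\le\frac12\tag{11}
$$

whenever $\lambda$ is admissible and the $g_t$ with $\lambda_t\ne0$ are regular.

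**Lemma 7** *On $\mathcal E$, we have $f\in\mathcal F(L_0,E_J)$ and $\|\nabla(\Psi\circ s)\|\le L_02^{J/2}$ everywhere.*

*Proof* The bound on the gap follows from Lemma 5(i). The Hessian of $\Psi\circ s$ is the sum of a matrix covered by (11) and the matrix

$$
H=\sum_{t,t'\in P(s(x))}\partial_t\partial_{t'}\Psi\;\nabla s_t\nabla s_{t'}^T .
$$

For $v\in\mathbb R^n$, let $v_t$ be its restriction to $I_t$. Lemma 5(ii) and (10) give

$$
|v^THv|\le4K\beta J\sum_{t,t'\in P(s(x))}2^{-|j(t)-j(t')|/2}\|v_t\|\|v_{t'}\|\le48K\beta J\|v\|^2 .
$$

The last step uses that a path has two indices of each height and that $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. Hence $\|\nabla^2f\|\le\frac52+48K\beta J\le L_0$. Finally, disjointness of the blocks gives

$$
\|\nabla(\Psi\circ s)\|^2\le\sum_{j=1}^J2\,(KJ2^j)^2\cdot4\beta2^{-j}\le16K^2\beta J^22^J\le L_0^22^J.\qquad\square
$$

The following proposition is the central step. It holds for every $\sigma$.

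**Proposition 8** *Fix $p\in\mathcal P(\sigma,1)$ and let $F=f+p$. Outside an event of probability at most $e^{-\zeta/32}$, the following holds on $\mathcal E$: every $x\in\mathbb R^n$ with $\|\nabla F(x)\|\le\varepsilon_0$ satisfies $s_N(x)>4$.*

*Proof* The function $q(x)=\|x\|^2+p(x)$ is $1$-strongly convex and has a $3$-Lipschitz gradient. For a constant vector $\lambda$, put

$$
Q_\lambda=q-\sum_t\lambda_ts_t .
$$

Whenever (11) applies, $Q_\lambda$ is $\frac12$-strongly convex and has a $4$-Lipschitz gradient.

*Step 1: a finite family of test points.* Let $\eta=\varepsilon_0/(320J)$. Consider all triples $(P,t,\mu)$ in which $P$ is a path, $t\in P$, and $\mu\in(\eta\mathbb Z)^N$ is admissible for $P$ with $\mu_t=0$. Their number is at most

$$
2^J\cdot2J\cdot(KJ2^J/\eta+1)^{2J}=e^{O(J^2)}.
$$

For each triple, let $y$ be the minimizer of $Q_\mu$ if all the $g_{t'}$ with $t'\ne t$ are regular, and let $y=0$ otherwise. Since $\mu_t=0$, the point $y$ is independent of $g_t$. By (9) and (3), the inequalities

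$$
s_t(y)\ge-1,\qquad \|\nabla s_t(y)\|^2\ge\tfrac12\beta2^{-j(t)}\tag{12}
$$

fail with probability at most $e^{-\zeta/2}+e^{-k/16}\le2e^{-\zeta/16}$. By (8), they hold for all triples simultaneously outside an event of probability at most $e^{-\zeta/32}$. From now on, assume this and $\mathcal E$.

*Step 2: the response of one variable.* Let $\|\nabla F(x)\|\le\varepsilon_0$. Put $P=P(s(x))$ and $\lambda=\nabla\Psi(s(x))$, so that $\nabla Q_\lambda(x)=\nabla F(x)$.

Fix $t\in P$. Obtain $\mu$ from $\lambda$ by setting entry $t$ to zero and rounding the other entries down to multiples of $\eta$. Let $y$ be the test point of $(P,t,\mu)$, and let $y'$ minimize

$$
W=Q_\mu-\lambda_ts_t .
$$

The coefficient vector of $W$ is admissible. By (10),

$$
\|\nabla W(x)\|\le\varepsilon_0+2J\cdot160\,\eta=2\varepsilon_0 .
$$

Strong convexity gives $\|x-y'\|\le4\varepsilon_0$, and therefore

$$
|s_t(x)-s_t(y')|\le640\,\varepsilon_0=1.\tag{13}
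$$

We have $\nabla W(y)=-\lambda_t\nabla s_t(y)$. Comparing $y'$ with a gradient step from $y$, we obtain

$$
W(y')\le W(y)-\tfrac18\lambda_t^2\|\nabla s_t(y)\|^2 .
$$

Also $Q_\mu(y')\ge Q_\mu(y)$. If $\lambda_t>0$, subtracting and dividing by $\lambda_t$ gives

$$
s_t(y')\ge s_t(y)+\tfrac18\lambda_t\|\nabla s_t(y)\|^2 .
$$

The same inequality holds if $\lambda_t=0$, since then $y'=y$. Together with (12) and (13), it yields

$$
s_t(x)\ge-2+\tfrac{\beta}{16}\,2^{-j(t)}\lambda_t .
$$

This is (6), so Proposition 6 applies. □

The bounds of a sufficiently large box create no additional approximate stationary points.

**Lemma 9** *Assume $\mathcal E$, let $p\in\mathcal P(\sigma,1)$, and let $X$ contain the ball of radius $\sigma+L_02^{J/2}+1$ about the origin. If $x\in X$ satisfies $L_0\|x-P_X(x-\nabla F(x)/L_0)\|\le\varepsilon_0$, then $\|\nabla F(x)\|\le\varepsilon_0$.*

*Proof* Let $x^+=P_X(x-\nabla F(x)/L_0)$ and $v=L_0(x-x^+)$. The projection inequality, tested at $0\in X$, gives $\nabla F(x)^Tx^+\le v^Tx^+$. Since $\nabla F$ is $2L_0$-Lipschitz, it follows that

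$$
\nabla F(x^+)^Tx^+\le3\varepsilon_0\|x^+\| .
$$

On the other hand, the strong convexity of $q$ and Lemma 7 give

$$
\nabla F(x^+)^Tx^+\ge\|x^+\|^2-(\sigma+L_02^{J/2})\|x^+\| .
$$

Hence $\|x^+\|\le\sigma+L_02^{J/2}+3\varepsilon_0$, and $x^+$ is interior to $X$. The projection is then inactive, so $\nabla F(x)=v$. □

### 3.3 The lower bound

**Proposition 10** *Fix $p$ and an algorithm. Let $m=1$ for a derivative algorithm and $m=\lfloor\zeta/4\rfloor$ for a value algorithm. If the algorithm makes fewer than $Nm$ queries to $f$, then its output $\hat x$ satisfies $s_N(\hat x)<1$ with probability at least $1-N^2e^{-\zeta/8}$.*

*Proof* Fix the seed. Regard the output as a further query, and repeat it until there are $Nm$ queries. Divide them into $N$ consecutive phases of $m$ queries. Consider an auxiliary run in which the queries of phase $i$ are answered according to

$$
f_i(x)=\|x\|^2-\Psi(s_1(x),\dots,s_i(x),0,\dots,0).
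$$

Fix $t\ge i$ and condition on all the $g_{t'}$ with $t'\ne t$. Let $x^1,\dots,x^m$ be the queries of phase $i$ in the auxiliary run. The answers in earlier phases do not involve $g_t$. Within phase $i$, a value answer involves $g_t$ only through $s_t$. Thus $x^r$ is a function of the numbers $g_t^T\phi_t(x^{r'})$ with $r'<r$. This is also true for a derivative algorithm, because then $m=1$.

Apply the Gram–Schmidt process to $\phi_t(x^1),\dots,\phi_t(x^m)$. When a vector lies in the span already built, add a new orthogonal unit vector by a fixed rule. We obtain orthonormal vectors $v_1,\dots,v_m$, and each $v_r$ is determined by $g_t^Tv_1,\dots,g_t^Tv_{r-1}$. By rotation invariance, the numbers $g_t^Tv_r$ are independent standard normal variables.

Each $\phi_t(x^r)$ is a unit vector in the span of the $v_r$. Hence (3) and $m\le\zeta/4$ give

$$
\Pr\Big(\max_r s_t(x^r)\ge1\Big)\le\Pr(Y_m\ge\zeta)\le2^{m/2}e^{-\zeta/4}\le e^{-\zeta/8}.
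$$

Therefore, with probability at least $1-N^2e^{-\zeta/8}$, every query $x$ of every phase $i$ satisfies $s_t(x)<1$ for all $t\ge i$.

These strict inequalities persist near $x$. By Lemma 5(iv), $\Psi$ does not depend on $s_{i+1},\dots,s_N$ on the convex set $\{s:s_t<1\text{ for all }t\ge i\}$. So $f=f_i$ near $x$. By induction on the queries, the true run coincides with the auxiliary run, and in particular $s_N(\hat x)<1$. □

**Theorem 11** *There is an absolute constant $C$ with the following property. Let $\kappa\ge C$ and $n\ge C\log^6\kappa$. Then there is a distribution on $\mathcal F(L,\Delta)$, depending only on $n,L,\Delta,\varepsilon$, for which the following holds.*

*Let $\sigma\ge0$, $\tau\le L/(C\log\kappa)$ and $p\in\mathcal P(\sigma,\tau)$. Let $X$ contain the ball about the origin of radius*

$$
C\log\kappa\,\Big(\sqrt{\Delta/L}+\sigma/L\Big).
$$

*If $f$ is drawn from this distribution, then each of the following outputs an $\varepsilon$-stationary point of $f+p$ with probability at most $1/\kappa$:*

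(i) *a derivative algorithm that makes at most* $\dfrac{\kappa}{C\log^2\kappa}$ *queries;*

(ii) *a value algorithm that makes at most* $\dfrac{n\kappa}{C\log^5\kappa\,\log(n\kappa)}$ *queries.*

*Proof* Let $C_0=147K\beta/\varepsilon_0^2$, and let $J$ be the largest integer with $C_0J^22^J\le\kappa$. Then

$$
J=\Theta(\log\kappa),\qquad N=\Theta\Big(\frac{\kappa}{\log^2\kappa}\Big),\qquad \zeta=\Omega\Big(\frac{n}{\log^3\kappa\,\log(n\kappa)}\Big).\tag{14}
$$

Since $n/\log(n\kappa)$ increases with $n$, the assumption $n\ge C\log^6\kappa$ implies (8) when $C$ is large.

Draw the function $f$ of Sect. 3.2 conditionally on $\mathcal E$. Use $x\mapsto Af(x/\ell)$ as the objective, where

$$
\ell=\frac{L_0\varepsilon}{\varepsilon_0L},\qquad A=\frac{L_0\varepsilon^2}{\varepsilon_0^2L}.
$$

By Lemma 7, its gradient has Lipschitz constant $AL_0/\ell^2=L$. Its gap is at most $AE_J=C_0J^22^J\varepsilon^2/L\le\Delta$. So it belongs to $\mathcal F(L,\Delta)$.

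We now undo the scaling. The perturbation becomes $p(\ell\,\cdot)/A$. Its gradient has Lipschitz constant $\tau L_0/L\le1$, and has norm at most $\sigma\varepsilon_0/\varepsilon$ at the origin. Definition 1 becomes the inequality assumed in Lemma 9. In the original units, the radius required by that lemma is

$$
\ell\Big(\frac{\sigma\varepsilon_0}{\varepsilon}+L_02^{J/2}+1\Big)
=O\Big(\frac{J\sigma}{L}+\frac{J\varepsilon\sqrt\kappa}{L}\Big).
$$

Since $\varepsilon\sqrt\kappa/L=\sqrt{\Delta/L}$, the box contains this ball.

By (14), the budgets in (i) and (ii) are smaller than the corresponding numbers $Nm$ when $C$ is large. Outside the exceptional event of Proposition 8, every $\varepsilon$-stationary point has $s_N>4$, by Lemma 9. Outside the exceptional event of Proposition 10, the output has $s_N<1$. Conditioning on $\mathcal E$ at most doubles probabilities. The probability of success is therefore at most

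$$
2\big(e^{-\zeta/32}+N^2e^{-\zeta/8}\big)\le1/\kappa,
$$

by (8) and (14). □

Averaging puts the theorem in the usual form of smoothed analysis.

**Corollary 12** *Under the assumptions of Theorem 11, fix any distribution on $\mathcal P(\sigma,\tau)$ and any algorithm as in* (i) *or* (ii)*. There is a fixed $f\in\mathcal F(L,\Delta)$ for which the algorithm finds an $\varepsilon$-stationary point of $f+p$ with probability at most $1/\kappa$, over $p$ and the seed.*

*Proof* Draw $f$ from the distribution of Theorem 11, independently of $p$, and apply Fubini's theorem. □

For example, take $L=\Delta=1$ and $p(x)=c^Tx$, with $c$ uniform in the unit ball. This perturbation is of order one, however small $\varepsilon$ is. The dimension and the diameter of $X$ can both be polylogarithmic in $1/\varepsilon$, and yet $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ queries are needed. Consequently, for every $\delta>0$, there is no smoothed bound of the form $\varepsilon^{-2+\delta}$ times a polynomial in the dimension and the diameter.

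## 4 Sharpness of the bound

We first match Theorem 11(ii) by a standard finite-difference method. We round its steps so that every evaluated point is feasible for (1), whatever $I_z$ is.

> **Algorithm FD**
>
> **Data.** $x=0$.
>
> **Step 1.** For each $i$, compute a difference quotient $\tilde g_i$ of $F$ from $x$ and a point $x\pm he_i\in X$.
>
> **Step 2.** Set $\tilde\delta_i=x_i-l_i$ if $\tilde g_i\ge0$, and $\tilde\delta_i=u_i-x_i$ otherwise. Set
> $$d_i=-\operatorname{sign}(\tilde g_i)\,h\,\big\lfloor\min\{|\tilde g_i|/(3L),\ \tilde\delta_i\}/h\big\rfloor .$$
>
> **Step 3.** If $\|d\|\le\varepsilon/(6L)$, return $x$. Otherwise set $x\leftarrow x+d$ and go to Step 1.

**Proposition 13** *If $\nabla F$ is $2L$-Lipschitz, Algorithm FD returns a feasible $\varepsilon$-stationary point after at most $(n+1)\big(1+36L(F(0)-\min_XF)/\varepsilon^2\big)$ evaluations.*

*Proof* We have $|\tilde g_i-\partial_iF(x)|\le Lh$. If $d_i\ne0$, then $h\le|d_i|\le|\tilde g_i|/(3L)$. Hence

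$$
F(x+d)-F(x)\le\sum_i\big(-|\tilde g_i||d_i|+Lh|d_i|+Ld_i^2\big)\le-L\|d\|^2 .
$$

Every iteration but the last thus reduces $F$ by at least $\varepsilon^2/(36L)$.

If $\tilde g_i\,\partial_iF(x)\le0$, then $\chi_i(x)\le Lh$. Otherwise $\tilde\delta_i=\delta_i$ and $\chi_i(x)\le3L(|d_i|+h)+Lh$. At termination, (2) gives $\chi(x)\le3L\|d\|+4Lh\sqrt n\le\varepsilon$. □

**Corollary 14** *Under the assumptions of Theorem 11, fix a distribution on $\mathcal P(\sigma,\tau)$ for which $p(0)-\min_Xp\le\Delta$ almost surely. Let $T$ be the least number of evaluations with which some value algorithm finds a feasible $\varepsilon$-stationary point of (1) with probability at least $1/2$, for every $f\in\mathcal F(L,\Delta)$. Then*

$$
\frac{n\kappa}{C\log^5\kappa\,\log(n\kappa)}\ \le\ T\ \le\ (n+1)(72\kappa+1).
$$

*Proof* Combine Corollary 12 and Proposition 13. □

The growth of the dimension with $\kappa$ matters. In fixed dimension, a random linear term does change the rate of the gradient method, as a volume argument shows.

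**Proposition 15** *Let $\nabla f$ be $L$-Lipschitz and $F(x)=f(x)+c^Tx$, where $c$ has density at most $\sigma^{-n}$. Let $x_{r+1}=x_r-\nabla F(x_r)/L$, let $B$ be a fixed cube of side $\rho$, and let $\varepsilon\le L\rho$. The expected number of iterates with $x_r\in B$ and $\varepsilon<\|\nabla F(x_r)\|\le L\rho$ is at most*

$$
(26L\rho/\sigma)^n\log_2(2L\rho/\varepsilon).
$$

*Proof* Fix $\gamma=2^i\varepsilon\le L\rho$, with $i\ge0$. Consider the iterates in $B$ whose gradient norm lies in $(\gamma,2\gamma]$. If $x_r$ and $x_{r'}$ are two of them, with $r<r'$, and $\theta$ is their distance, then

$$
\frac{\gamma^2}{2L}\le F(x_r)-F(x_{r'})\le2\gamma\theta+\frac L2\theta^2 .
$$

Hence $\theta>\gamma/(5L)$, and the balls of radius $\gamma/(10L)$ about these iterates are disjoint.

The balls lie in the concentric cube of side $1.2\rho$, and $\|\nabla f+c\|\le2.1\gamma$ on them. By Fubini's theorem, the part of that cube where this inequality holds has expected volume at most $(1.2\rho)^n\sigma^{-n}(2.1\gamma)^n$ times the volume of the unit ball. The expected number of balls is therefore at most $(26L\rho/\sigma)^n$. Summing over $i$ completes the proof. □

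## 5 Conclusions

For functions with Lipschitz gradient in dimension $n\ge C\log^6\kappa$, we have determined the smoothed evaluation complexity of stationarity up to logarithmic factors. It is $n\kappa$, as in the worst case. The lower bound covers every distribution of perturbations with curvature at most $L/(C\log\kappa)$ and every sufficiently large box. It holds for any mixture of continuous and finely discretized variables, and it applies to all the optimality notions of [10].

The result has three limits.

- The Hessians of our functions oscillate on very short scales, so nothing is claimed for classes with a fixed bound on third derivatives.
- The perturbation must not depend on the objective.
- For the stationarity notions of [10], the mesh must satisfy (2). Coarse meshes, such as those in the experiments of that paper, are not covered.

It remains open to find the smallest dimension in which the lower bound holds, and to decide whether its logarithmic losses are necessary.

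## References

1. Angel, O., Bubeck, S., Peres, Y., Wei, F.: Local max-cut in smoothed polynomial time. In: Proceedings of STOC (2017)
2. Brilli, A., Kimiaei, M., Liuzzi, G., Lucidi, S.: Worst case complexity bounds for linesearch-type derivative-free algorithms. J. Optim. Theory Appl. **203** (2024)
3. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Proceedings of COLT (2020)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
5. Cortild, D., Cartis, C.: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282 (2026)
6. Dereziński, M., Mahoney, M.W., Meyer, R.A., Musco, C.: From smoothed analysis to backward error: the power of adaptive perturbations. arXiv:2611.18545 (2026)
7. Etscheid, M., Röglin, H.: Smoothed analysis of local search for the maximum-cut problem. ACM Trans. Algorithms **13**(2) (2017)
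8. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: Proceedings of COLT (2023)
9. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)
10. Liuzzi, G., Lucidi, S., Rinaldi, F.: Derivative-free methods for bound constrained mixed-integer optimization. Comput. Optim. Appl. **53**, 505–526 (2012)
11. Michel, L., Scott, A.: Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594 (2024)
12. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. **17**, 527–566 (2017)
13. Rahimi, A., Recht, B.: Random features for large-scale kernel machines. In: Advances in Neural Information Processing Systems 20 (2007)
14. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**(3), 385–463 (2004)
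15. Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. **3**(1), 60–80 (1993)
16. Vicente, L.N.: Worst case complexity of direct search. EURO J. Comput. Optim. **1**, 143–153 (2013)
17. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
18. Xia, Y., Yuan, X.-T.: On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026)
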